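\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\def\D{{\cal D}}
\def\G{{\cal G}}
\def\V{{\cal V}}

\begin{document}

\title{Computing the Significance of Frequent Itemsets\\
without Mining Random Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To decide whether the frequent $k$-itemsets of a dataset are significant, one needs the distribution of their number in a random dataset with the same item frequencies. Kirsch, Mitzenmacher, Pietracaprina, Pucci, Upfal and Vandin showed that this distribution is close to Poisson at sufficiently high supports, and estimated its parameters by mining many random datasets. We show that it can be approximated at \emph{every} support, for \emph{arbitrary} frequencies, without mining a full random dataset. For each fixed $k$, the running time is nearly linear in the number of items plus the number of transactions. The main tool is a general approximation theorem for counts of rare $k$-wise events. It replaces the Poisson variable by a short adaptive sequence of Poisson processes and, unlike the Chen--Stein method, makes no assumption on how the events overlap.
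\end{abstract}

\section{Introduction}

An itemset is \emph{frequent} in a transactional dataset if its \emph{support}, the number of transactions that contain it, is at least a threshold $s$ \cite{AIS}. Chance alone produces frequent itemsets, so the output of a mining algorithm has to be compared with what a dataset without structure would give.

Kirsch et al.~\cite{KMPPUV} made this comparison the basis of a method for choosing $s$. They count the frequent itemsets of size $k$ and ask how likely so large a count would be in a random dataset. Their method thus rests on one object, the null distribution of the count. They approximate it in a range of high supports, and they locate this range by generating and mining a large number of random datasets.

Two questions remain. What is the null distribution when the Poisson approximation fails? And can it be obtained without a search through the $\binom nk$ itemsets on $n$ items? This paper gives an algorithmic answer to both.

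\subsection{The model}

We use the model of \cite{KMPPUV}. There are $n\ge2$ items, with given frequencies $f_1,\dots,f_n$, and $t\ge2$ transactions. In the random dataset $\hat\D$, all $nt$ memberships are independent, and each transaction contains item $i$ with probability $f_i$. The \emph{column} of an item is the set of transactions that contain it. For $k\le n$ and $s\le t$, let $Q=\hat Q_{k,s}$ be the number of frequent $k$-itemsets in $\hat\D$, and let $\lambda=\E[Q]$. The corresponding count in the observed dataset $\D$ is $Q_{k,s}$.

Running times are measured in the usual model for random variate generation. Real arithmetic, rounding, exponentials, logarithms and uniform random numbers have unit cost.

\subsection{Testing outside the Poisson range}\label{sec:example}

The mean $\lambda$ can be a poor guide to significance. Take $k=2$ and $t=n$, let $f_1=1/2$, and let all other frequencies be $1/4$. Put
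\[
s=\left\lceil \big(t+\sqrt{13\,t\ln n}\,\big)/8\right\rceil .
\]
Pairs that avoid item 1 have expected support $t/16$ and can be ignored. The support of $\{1,i\}$ is binomial with mean $t/8$ and variance $7t/64$. It reaches $s$ with probability $n^{-13/14+o(1)}$, so $\lambda=n^{1/14+o(1)}$. Given a typical column for item 1, however, the variance is only about $6t/64$, and the probability drops to $n^{-13/12+o(1)}$.

Hence $\lambda\to\infty$ while $\Pr(Q=0)\to1$. A single frequent pair is already significant, although a Poisson variable with the correct mean predicts polynomially many. For larger $k$ this effect can arise at several nested subsets of an itemset at once, and a general method must account for all of them.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, is an approximation scheme for the null distribution. For every fixed $k$, and for all frequencies, all $s$, all $q>0$ and all $\epsilon\in(0,1/2)$, it computes a number $\tilde p$ with
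\begin{equation}\label{eq:main}
\Pr\big(Q\ge(1+\epsilon)q\big)-\epsilon\;\le\;\tilde p\;\le\;\Pr\big(Q\ge(1-\epsilon)q\big)+\epsilon
\end{equation}
in randomized time
\begin{equation}\label{eq:time}
O(n\log n)+t\,\big(\epsilon^{-1}\log(nt)\big)^{g(k)},
\end{equation}
where $g(k)$ depends only on $k$. The exponents of $n$ and $t$ do not depend on $k$, and the bound does not depend on $\lambda$. For an integer $q$, applying the scheme at $q-1/2$ with $\epsilon<1/(2q)$ estimates $\Pr(Q\ge q)$ itself.

For $q=1$ we also obtain a relative error guarantee, down to polynomially small probabilities and beyond. This probability is the $p$-value of the largest support, adjusted for multiplicity, which the Westfall--Young method \cite{WY} estimates by resampling. As a consequence, the critical support and the critical counts at all supports can be computed, nearly optimally, in nearly linear time (Theorem~\ref{thm:test}).

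The underlying probabilistic result is not specific to itemsets. Take any number of independent points from $C$ distributions, and any family of sets of at most $k$ points that has $\Lambda\ge1$ expected occurrences. Given access to conditional means and the corresponding conditional samples, the occurring sets can be simulated within variation distance $\epsilon$ in $(2^kC\Lambda/\epsilon)^{O(k^2)}$ steps, \emph{whatever the number of points} (Theorems~\ref{thm:cascade} and~\ref{thm:classes}). This also gives a sampler for null models that account for transaction lengths in expectation (Theorem~\ref{thm:sampler}).

These are results on computational complexity. Our exponent $g(k)$ is at least exponential in $k$, and we report no experiments.

\subsection{Related Work}

The closest work is \cite{KMPPUV}. It applies the Chen--Stein method \cite{AGG}, whose error terms $b_1$ and $b_2$ are sums over overlapping pairs of itemsets. These terms are bounded analytically for constant $s$ and for equal or identically distributed frequencies. In other cases they are estimated by mining. The expected number of frequent itemsets is studied in \cite{LRS}. Modern Poisson approximations for $U$-statistics \cite{DST,PS} also have error terms that measure overlaps. Compound Poisson approximation \cite{BCL} allows clusters of occurrences, provided that the clusters are nearly independent. Theorem~\ref{thm:cascade} needs neither condition, at the price of a more elaborate approximating object.

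Resampling applies at every support \cite{GMMT,HPG}, but each replicate has to be mined. For class-label resampling, a different null model that we do not treat, much has been done to reduce the cost or the number of these runs \cite{LSPB,PV}. On worst-case data, detecting a frequent $k$-itemset includes the $k$-biclique problem, which is W[1]-hard \cite{Lin}. We claim no lower bound for mining random data. We know of no earlier algorithm for the null distribution, even for $\Pr(Q\ge1)$, whose running time on all inputs is a polynomial of degree independent of $k$.

Several of our ingredients are borrowed. Replacing many events by a common core is the sunflower method, as used in \cite{Rossman,GMR}, and thresholds geometric in the size of a core appear in \cite{ALWZ}. Dominating a conditioned Poisson process by an unconditioned one is familiar from Gibbs processes \cite{GK}. We group frequencies by Birg\'e's partition \cite{Birge}, subsample itemsets as in incomplete $U$-statistics \cite{Blom}, count tables by Barvinok's algorithm \cite{Barvinok}, and obtain relative error with the estimator of Karp, Luby and Madras \cite{KLM}. Applied directly, that estimator would have to examine all the itemsets. The new ingredient is the cascade of Section~\ref{sec:cascade}, together with its analysis.

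\subsection{Organization of the Paper}

Section~\ref{sec:cascade} proves the general approximation theorem and turns it into a simulation method. Section~\ref{sec:procedures} applies it to itemsets and to the choice of a support threshold. Section~\ref{sec:conclusions} lists open problems.

\section{Poisson Cascade Approximation Result}\label{sec:cascade}

We first treat a Poisson number of points. Let $m$ be a finite atomless measure on a Borel subset $\Omega$ of the line, and let $\eta$ be a Poisson process with intensity $m$. We integrate over finite subsets of $\Omega$ by
\[
\int F(Z)\,dZ=F(\emptyset)+\sum_{j\ge1}\frac1{j!}\int F(\{x_1,\dots,x_j\})\,m(dx_1)\cdots m(dx_j).
\]
For measurable $F\ge0$ we have
\begin{align}
\E\sum_{Y\subseteq\eta}F(Y,\eta\setminus Y)&=\int\E[F(Y,\eta)]\,dY,\label{eq:mecke}\\
\int\sum_{Y\subseteq W}F(Y,W\setminus Y)\,dW&=\iint F(Y,Z)\,dZ\,dY.\label{eq:split}
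\end{align}
The first identity is the multivariate Mecke formula \cite[Chapter 4]{LP}. The second follows by grouping terms according to $|Y|$ and $|W|$.

A \emph{kernel of order $k$} is a bounded measurable function $\phi$ on finite sets, with values in $\{0\}\cup[1,\infty)$, that vanishes unless $1\le|X|\le k$. A set $X$ with $\phi(X)>0$ is a \emph{pattern}. Put
\[
U(A)=\sum_{X\subseteq A}\phi(X),\qquad h(T)=\int\phi(T\cup Z)\,dZ .
\]
The function $h$ is bounded, satisfies $h\ge\phi$, and vanishes when $|T|>k$. Given a fixed finite set $S_0$, we want to simulate the patterns of $S_0\cup\eta$ while generating few points.

The simulation keeps a set $S$ of generated points and a family $\V$ of sets that have been declared absent. A set is \emph{$\V$-free} if none of its subsets belongs to $\V$. For nonempty $Y$ disjoint from $S$, define
\[
w(Y)=\sum_{T\subseteq S}h(T\cup Y)\,\one\{T\cup Y\text{ is $\V$-free}\},
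\qquad\text{and let}\qquad
H=\sum_{T\subseteq S}h(T)\,\one\{T\text{ is $\V$-free}\}.
\]
Given $\rho\in(0,1)$, call such a $Y$ \emph{heavy} if $w(Y)\ge\rho^{k-|Y|}$. Let $\G$ be the family of inclusion-minimal heavy sets. Fix a measurable linear order $\prec$ on finite sets, say the lexicographic one, and write
\[
\V_Y=\V\cup\{Y'\in\G:Y'\prec Y\}.
\]

\begin{algorithm}[h]
\caption{PoissonCascade}\label{alg:cascade}
\begin{algorithmic}[1]
\REQUIRE Kernel $\phi$, finite set $S_0$, parameter $\rho$;
\ENSURE A simulation of the patterns of $S_0\cup\eta$;
\STATE $S\gets S_0$; $\V\gets\emptyset$;
\LOOP
\STATE Draw a fresh Poisson process $\Pi$ on the current family $\G$, with intensity $dY$;\label{line:draw}
\IF{$\Pi$ is empty}
\STATE $\V\gets\V\cup\G$; {\bf return} the $\V$-free patterns contained in $S$;
\ENDIF
\STATE $Y\gets$ the $\prec$-first member of $\Pi$; \ $\V\gets\V_Y$; \ $S\gets S\cup Y$;
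\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cascade}
Let $H_0=\E[U(S_0\cup\eta)]$ and $\rho\le1/(2^{k+2}k)$. Algorithm~\ref{alg:cascade} halts almost surely. The final value of $H$ has expectation at most $2^{k+1}H_0$, and at most $\rho^{1-k}H$ sets are added to $S$. The algorithm can be coupled with $\eta$ so that its output includes every pattern of $S_0\cup\eta$, and includes nothing else with probability at least $1-2^{k+2}k\rho H_0$.
\end{theorem}

\begin{proof}
We show that the output has almost the correct mean, and then that it dominates the true family of patterns. Together these facts force the two families to agree.

\smallskip\noindent\emph{The mean.}
For $\psi\in\{\phi,h\}$, consider the potential
\[
\Phi_\psi=\sum_{T\subseteq S}\int\psi(T\cup Z)\,\one\{T\cup Z\text{ is $\V$-free}\}\,dZ .
\]
By (\ref{eq:split}), $\int\psi(T\cup Z)\,dZ\le c_\psi h(T)$, with $c_\phi=1$ and $c_h=2^k$. By (\ref{eq:mecke}), initially $H=H_0$, so that $\Phi_\psi\le c_\psi H_0$.

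Condition on the state before an iteration. Let $a(Y)$ be the probability that no member of $\Pi$ precedes $Y$. The first member of $\Pi$ has density $a$ on $\G$. A given $Y\in\G$ is also added to $\V$ with probability $a(Y)$.

Let $T\subseteq S$, and let $Z$ be disjoint from $S$. A free set $T\cup Z$ ceases to be free exactly when $Z$ has a subset in $\G$ and the first such subset is added to $\V$. The expected decrease in the existing terms of $\Phi_\psi$ is therefore
\begin{align*}
&\sum_{T\subseteq S}\int\sum_{Y\subseteq Z,\ Y\in\G}a(Y)\,\psi(T\cup Z)\,\one\{T\cup Z\text{ is $\V_Y$-free}\}\,dZ\\
&\qquad=\int_{\G}a(Y)\sum_{T\subseteq S}\int\psi(T\cup Y\cup Z)\,\one\{T\cup Y\cup Z\text{ is $\V_Y$-free}\}\,dZ\,dY,
\end{align*}
where we used (\ref{eq:split}). The right side is precisely the expected sum of the new terms whose index contains all of the added set $Y$. These two contributions cancel.

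The other new terms have indices $T\cup Y'$ with $\emptyset\ne Y'\subsetneq Y$. No such $Y'$ is heavy, so their sum is at most
\[
c_\psi\sum_{\emptyset\ne Y'\subsetneq Y}w(Y')
\le c_\psi\,\rho^{k-|Y|}\big((1+\rho)^k-1\big)\le 2k\rho\,c_\psi\,w(Y).
\]
The new members of $\V$ are disjoint from $S$, and by minimality none is contained in $Y$. Hence every free set of the form $T$ or $T\cup Y$ stays free. So $H$ never decreases, and adding $Y$ raises it by at least $w(Y)\ge\rho^{k-1}$. Summing over the first $j$ iterations, with the state frozen after halting, gives
\begin{equation}\label{eq:drift}
\E[\Phi_\psi^{(j)}]\le c_\psi H_0+2k\rho\,c_\psi\,\E[H^{(j)}].
\end{equation}
The variable $H^{(j)}$ is bounded, and the terms with $Z=\emptyset$ show that $H\le\Phi_h$. Since $2k\rho\,c_h\le1/2$, inequality (\ref{eq:drift}) with $\psi=h$ gives $\E[H^{(j)}]\le2^{k+1}H_0$ for all $j$. This proves the claims about halting and about $H$. Taking $\psi=\phi$ and using Fatou's lemma, we get
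\begin{equation}\label{eq:outmean}
\E\sum_{X\text{ in the output}}\phi(X)\le H_0+2^{k+2}k\rho H_0 .
\end{equation}

\smallskip\noindent\emph{The coupling.}
Let $\xi$ denote a fresh copy of the Poisson process. We run the algorithm while exploring $\eta$, and keep a set $R\subseteq S\setminus S_0$ of revealed points of $\eta$. The invariant is that, given the history, $\eta\setminus R$ has the law of $\xi$ conditioned on $R\cup\xi$ being $\V$-free. It holds initially with $R=\emptyset$.

In an iteration, let $Y^*$ be the first subset of $\eta\setminus R$ in $\G$, if there is one. Let $u(Y)$ be the probability that no such subset precedes $Y$. By (\ref{eq:mecke}), $Y^*$ has density $c(Y)u(Y)$ on $\G$, where
\[
c(Y)=\frac{\Pr(R\cup Y\cup\xi\text{ is $\V_Y$-free})}{\Pr(R\cup\xi\text{ is $\V_Y$-free})}\le1 .
\]
The denominator is positive because $\xi$ can be empty. We have $u(Y)=1-\int_{Y'\in\G,\,Y'\prec Y}c(Y')u(Y')\,dY'$. Since the measure on $\G$ is finite and atomless, iterating this equation gives $u(Y)=\exp(-\int_{Y'\in\G,\,Y'\prec Y}c(Y')\,dY')$. Thus $Y^*$ is distributed as the first member of a Poisson process of intensity $c(Y)\,dY$.

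Draw an independent Poisson process of \emph{decoys} on $\G$, with intensity $(1-c(Y))\,dY$. Let $Y$ be the first among $Y^*$ and the decoys, and halt if there is none. This is the law that the algorithm requires. If $Y=Y^*$, add $Y$ to $R$. By (\ref{eq:mecke}), the invariant then holds for $R\cup Y$ and $\V_Y$. If $Y$ is a decoy, we have learned only that $\eta$ is $\V_Y$-free, and the invariant again holds. At halting, $\eta$ is $(\V\cup\G)$-free.

Now let $X\subseteq S_0\cup\eta$ be a pattern. Members of $\V$ avoid $S_0$, so $X$ is free throughout. Suppose that $Z=X\setminus S$ is nonempty in the last iteration. Then $w(Z)\ge h(X)\ge1$, so $Z$ is heavy and contains a member of $\G$. This is impossible. Hence $X$ is in the output.

The true patterns have expected total weight $H_0$, and any further pattern in the output has weight at least 1. The theorem follows from (\ref{eq:outmean}) and Markov's inequality.
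\end{proof}

\subsection{A Monte Carlo method for samples of fixed size}

Let $A$ consist of at most $k$ fixed points and of independent random points divided into $C$ \emph{classes}. Class $c$ has $n_c$ points with atomless law $\mu_c$, from which we can sample. An \emph{oracle} for $\phi$ takes a set $T$ and classes $c_1,\dots,c_j$, where $j\ge0$ and $|T|+j\le k$. It returns $\E[\phi(T\cup\{x_1,\dots,x_j\})]$ for independent $x_i\sim\mu_{c_i}$. If this number is positive, it also returns a sample of $(x_1,\dots,x_j)$ from the law reweighted by $\phi$.

\begin{theorem}\label{thm:classes}
Let $\E[U(A)]\le\Lambda$, with $\Lambda\ge1$, and let $\epsilon\in(0,1/2)$. The family of patterns of $A$ can be sampled within variation distance $\epsilon$ using $(2^kC\Lambda/\epsilon)^{O(k^2)}$ operations and oracle calls.
\end{theorem}

\begin{proof}
Let $\gamma=\epsilon/(100k\Lambda)$, and call a class \emph{large} if $n_c>C/\gamma^3$. Sample the other classes in full, and let $S_0$ consist of their points and the fixed points. Replace each large class by a Poisson number of points with mean $(1+\gamma)n_c$, taking both samples as initial segments of one sequence. This gives a set $A'=S_0\cup\eta$.

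By Chebyshev's inequality, with probability at least $1-2\gamma$ no class shrinks, and then $A\subseteq A'$. This event is independent of $A$. For $j\le k$, a large class has $\binom{n_c}j\ge((1-\gamma)n_c)^j/j!$ subsets of size $j$. Its replacement has $((1+\gamma)n_c)^j/j!$ in expectation. Therefore $\E[U(A')]\le(1+4k\gamma)\E[U(A)]$. The patterns of $A$ and $A'$ thus differ with probability at most $2\gamma+(4k\gamma+2\gamma)\Lambda\le\epsilon/10$.

Run Algorithm~\ref{alg:cascade} with $\rho=\epsilon/(2^{k+5}k\Lambda)$. Since $\E[H_0]\le2\Lambda$, its error probability is at most $\epsilon/4$. It remains to implement Line~\ref{line:draw}.

With $(C+1)^k$ oracle calls we can evaluate $h(T)$ and sample $Z$ with density $\phi(T\cup Z)/h(T)$. For each free $T\subseteq S$ with $|T|\le k$, draw a Poisson number of such sets $Z$, with mean $2^k\rho^{1-k}h(T)$. From each $Z$ propose at most one nonempty subset $Y$, giving every such subset probability $2^{-k}$. Discard $Y$ unless $T\cup Y$ is free. By (\ref{eq:split}), the surviving proposals form a Poisson process of intensity $\rho^{1-k}w(Y)\,dY$. Keep those in $\G$, each with probability $\rho^{k-1}/w(Y)\le1$. The result is $\Pi$.

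To carry out these tests for a proposal $Y$, replay the earlier iterations on the subsets of $S\cup Y$ of size at most $k$. The free subsets at one iteration determine the values of $w$, hence membership in $\G$, hence the free subsets at the next iteration.

An iteration makes at most $2^k\rho^{1-k}H$ proposals in expectation. By Theorem~\ref{thm:cascade} and Markov's inequality, with probability at least $1-\epsilon/2$ the numbers of iterations, proposals and points are all $(2^kC\Lambda/\epsilon)^{O(k)}$. We abort otherwise. Enumerating subsets of size at most $k$ gives the stated cost.
\end{proof}

\section{Procedures for computing the null distribution}\label{sec:procedures}

Theorem~\ref{thm:classes} requires few classes and a small mean, and a random dataset need have neither. In Subsection~\ref{sec:round} we reduce the number of classes and obtain a first, simple sampler. In Subsection~\ref{sec:saturate} we remove all dependence on the mean. Subsection~\ref{sec:threshold} applies the result to testing.

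\subsection{A procedure based on rounding and subsampling}\label{sec:round}

In this subsection we allow a more general model. Transaction $j$ contains item $i$ with probability $z_{ji}$, all memberships are independent, and $z_{j1}\ge\dots\ge z_{jn}$ for every $j$. After the items are sorted, this includes our basic model. It also includes the maximum entropy model with prescribed expected item counts and transaction lengths \cite{DeBie}, in which $z_{ji}=x_jy_i/(1+x_jy_i)$.

For an integer $L>k$, set $i_1=1$ and $i_{c+1}=i_c+1+\lfloor i_c/L\rfloor$. Class $c$ consists of the items $i$ with $i_c\le i<i_{c+1}$, so there are $C=O(L\log n)$ classes. Let $\D^+$ be the random dataset in which every item of class $c$ has the column distribution of item $i_c$. Let $Q^+$ be its number of frequent $k$-itemsets, and let $\lambda^+=\E[Q^+]$.

\begin{lemma}\label{lem:round}
The variable $Q^+$ stochastically dominates $Q$. Moreover $\lambda\ge(1-k/L)\lambda^+$,
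\[
\Pr(Q\ge1)\ge(1-k/L)\Pr(Q^+\ge1),\qquad\text{and}\qquad
\Pr(Q^+\ge q)\le\Pr(Q\ge(1-\epsilon)q)+\frac{k}{\epsilon L}.
\]
\end{lemma}

\begin{proof}
The first claim holds because no probability has decreased. For the others, delete from $\D^+$ the items whose index lies in a uniformly random residue class modulo $L$. Let $Q^-$ be the resulting count. At least $\lfloor i_c/L\rfloor$ items are deleted from the first $c$ classes, so at most $i_c$ remain there. Hence, if the $j$th remaining item is in class $c$, then $j\le i_c$, and its column is stochastically dominated by column $j$ of $\hat\D$. It follows that $Q$ stochastically dominates $Q^-$.

Given $\D^+$, each frequent itemset is destroyed with probability at most $k/L$. This gives the first two inequalities. The third is Markov's inequality for $Q^+-Q^-$, conditionally on $\D^+$.
\end{proof}

Give each item an independent uniform \emph{tag} in $[0,1)$. An item is now a point (class, column, tag) with an atomless law on a finite union of intervals. For $\kappa\in(0,1]$, call a $k$-itemset \emph{marked} if the fractional part of the sum of its tags is below $\kappa$. Of two distinct $k$-itemsets, each has an item that the other lacks, so marks are pairwise independent. The number $M$ of marked frequent $k$-itemsets of $\D^+$ therefore satisfies
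\begin{equation}\label{eq:marks}
\E[M\mid\D^+]=\kappa Q^+,\qquad \mathbf{Var}[M\mid\D^+]=\kappa(1-\kappa)Q^+ .
\end{equation}

\begin{theorem}\label{thm:sampler}
In the model of this subsection, one can generate in time $t^2(2^k\epsilon^{-1}\log n)^{O(k^2)}$ a random variable $\tilde Q$ that can be coupled with $Q$ so that $\Pr(|\tilde Q-Q|>\epsilon\lambda)\le\epsilon$.
\end{theorem}

\begin{proof}
Take $L=\lceil2k/\epsilon^2\rceil$, so that $\lambda^+\le(1+\epsilon^2)\lambda$. Couple the counts so that $Q\le Q^+$. Then $\Pr(Q^+-Q>\epsilon\lambda)\le\epsilon$.

Let $\phi$ be the indicator of the marked frequent $k$-sets. Given some of the $k$ columns, the support is a sum of independent Bernoulli variables, one for each transaction in the intersection of those columns. Dynamic programming computes its tail and samples these variables conditionally on the tail event in time $O(kt^2)$. The missing entries are then sampled one transaction at a time, and the last tag is drawn conditionally on the set being marked. This gives an oracle, and also the value of $\lambda^+$.

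Put $\kappa=\min\{1,\epsilon^{-3}/\lambda^+\}$. Then $\E[M]\le\epsilon^{-3}$, so Theorem~\ref{thm:classes} samples $M$ within variation distance $\epsilon$. By (\ref{eq:marks}) and Chebyshev's inequality, $\Pr(|M/\kappa-Q^+|>\epsilon\lambda^+)\le\epsilon$. Return the sampled value of $M/\kappa$, and rescale $\epsilon$ by a constant.
\end{proof}

\subsection{Removing the dependence on the mean}\label{sec:saturate}

An error of $\epsilon\lambda$ is useless in the example of Section~\ref{sec:example}. There the mean is inflated by a rare column that has very many frequent extensions. We will count such a configuration once and ignore its extensions. From now on we work in the basic model, $k$ is fixed, and implied constants may depend on $k$.

We first need to evaluate probabilities under upper bounds on supports as well as lower bounds. Consider $j\le k$ items in $\sigma\le t$ random transactions. Their \emph{table} $x=(x_u)_{u\in\{0,1\}^j}$ counts the transactions with each membership vector $u$. Let $P(x)$ be its probability. We tabulate the logarithms of $0!,\dots,t!$ in advance.

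\begin{lemma}\label{lem:tables}
For $\zeta\in(0,1)$ there is a function $\tilde P$, not depending on the order of the items, such that each table is either \emph{negligible}, meaning $\tilde P(x)=0$ and $P(x)\le\zeta$, or satisfies $0<P(x)\le\tilde P(x)\le2P(x)$. Given upper and lower bounds on the supports of all subsets of the items, we can sum $\tilde P$ over the tables that obey them, and sample such a table proportionally to $\tilde P$, in time polynomial in $\log(t/\zeta)$.
\end{lemma}

\begin{proof}
The case $\sigma=0$ is trivial. Otherwise the table is multinomial with some cell probabilities $p_u$, and
\[
P(x)=A_\sigma\prod_u\pi_u(x_u),\qquad A_\sigma=\sigma!\,e^\sigma\sigma^{-\sigma}\le3t,
\]
where $\pi_u$ is the Poisson distribution with mean $\sigma p_u$. Replace each value of $\pi_u$ below $\zeta/(3t)$ by zero. Round each other value up to an integer power of $1+2^{-k-2}$. The resulting product $\tilde P$ has the stated properties.

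By unimodality, each rounded factor is constant on $O(\log(t/\zeta))$ intervals, which binary search finds. Thus $\tilde P$ is constant on each of $O(\log(t/\zeta))^{2^k}$ boxes. Supports are linear in $x$, so the admissible tables in a box are the integer points of a polytope in dimension at most $2^k$, described by $O(\log t)$ bits. Barvinok's theorem \cite{Barvinok} states that, in fixed dimension, the integer points of a rational polytope can be counted in time polynomial in the length of its description. This gives the sum. To sample, choose a box by its mass and then bisect one coordinate at a time, using the same counts.
\end{proof}

Fix an integer $r\ge1$. Our aim is to estimate $\Pr(M\ge r)$. Define
\[
K_k=1,\quad K_j=24\cdot2^kJ^kK_{j+1},\qquad\qquad e_k=0,\quad e_j=2^{-J}+4J^ke_{j+1},
\]
where $J$ is the least positive integer for which $4K_0e_0\le\epsilon$. Both $K_0$ and $2^Je_0$ are polynomials in $J$. Hence $J=O(\log(1/\epsilon))$, and $K_0$ is polynomial in $\log(1/\epsilon)$. For a parameter $\delta\in(0,1/2)$, put
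\[
\zeta=\delta\,(n+1)^{-k}(t+1)^{-2^k}.
\]

The \emph{type} of an itemset is the multiset of the classes of its items. We define a threshold $\tau(a)$ for each type $a$ of size less than $k$, in decreasing order of size. An itemset of such a type is \emph{saturated} if its support is at least $\tau(a)$. Its weight $\omega$ is then 1. A marked frequent $k$-itemset has weight $1/r$, and all other itemsets have weight 0. Call $W$ a \emph{witness above $Y$} if $W\supsetneq Y$, $\omega(W)>0$, and no set strictly between $Y$ and $W$ is saturated.

In the \emph{$(a,\sigma)$-experiment}, an itemset $Y$ of type $a$, with arbitrary fixed tags, is contained in all of $\sigma$ transactions. The other items and their tags are random, as in $\D^+$. Conditionally on the columns and tags of any itemset, the transactions that contain it form an experiment of this kind.

Let $\Lambda_a(\sigma)$ be the expected total weight of the witnesses above $Y$ in the $(a,\sigma)$-experiment. It does not depend on the tags of $Y$, and it involves only the thresholds of larger types. It is a sum over the types and tables of $W\setminus Y$. Let $\tilde\Lambda_a(\sigma)$ be the same sum with $\tilde P$ in place of $P$. By Lemma~\ref{lem:tables} we can compute it, and
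\[
\Lambda_a(\sigma)-\delta\le\tilde\Lambda_a(\sigma)\le2\Lambda_a(\sigma).
\]
Now set
\begin{equation}\label{eq:tau}
\tau(a)=\min\{\sigma\in\{0,\dots,t\}:\tilde\Lambda_a(\sigma)\ge2K_{|a|}\},
\end{equation}
with $\tau(a)=\infty$ if there is no such $\sigma$. Then $\Lambda_a(\tau(a))\ge K_{|a|}$ when $\tau(a)$ is finite, and $\Lambda_a(\sigma)\le3K_{|a|}$ for $\sigma<\tau(a)$.

Call a saturated itemset \emph{bad} if it has fewer than $r$ marked frequent supersets of size $k$.

\begin{lemma}\label{lem:saturate}
Consider the $(a,\sigma)$-experiment with $|a|=j<k$, and put $B_j=3\cdot2^kK_{j+1}$.
\begin{enumerate}
\item[(i)] Condition on the columns and tags of a witness $W$ above $Y$. The witnesses above $Y$ that meet $W\setminus Y$ have expected total weight at most $B_j$.
\item[(ii)] If $\sigma\ge\tau(a)$, then $Y$ is bad with probability at most $e_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
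(i) Group these witnesses $W'$ by $I=W'\cap W$, which strictly contains $Y$. If $I=W$, then $W'=W$, since $W$ is saturated or has size $k$. This contributes at most 1. Otherwise $I$ lies strictly between $Y$ and $W$, so it is not saturated. Then $W'\ne I$, and $W'$ is a witness above $I$. Whether it is such a witness depends on the conditioning only through $I$. So the group contributes at most $3K_{|I|}\le3K_{j+1}$. There are at most $2^k$ groups.

(ii) We use downward induction on $j$. Extra transactions only increase supports, so we may assume $\sigma=\tau(a)$. Then $\Lambda:=\Lambda_a(\sigma)\ge K_j=8B_jJ^k$.

Color the items outside $Y$ independently and uniformly with $J$ colors. Let $N_c$ be the weight of the witnesses $W$ for which all of $W\setminus Y$ has color $c$. These variables have a common mean $\nu\ge\Lambda/J^k\ge8B_j$. Terms with disjoint sets $W\setminus Y$ are independent, so (i) gives $\mathbf{Var}[N_c]\le B_j\nu$. Hence
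\[
\Pr(N_c<\nu/2)\le4B_j/\nu\le1/2 .
\]
Given the coloring, these $J$ events are independent. The conditional probability of the $c$th is a nonincreasing function of the set of items of color $c$. The indicators of the events ``item $i$ has color $c$'' are negatively associated \cite{DR}. In particular, for nonnegative nonincreasing functions of disjoint groups of them, the expected product is at most the product of the expectations. So the total weight of the witnesses is at least $\nu/2$ with probability at least $1-2^{-J}$.

Whether $W$ is a witness is determined by its own columns and tags. By induction, the bad witnesses have expected weight at most $e_{j+1}\Lambda\le e_{j+1}J^k\nu$. (For $j=k-1$ there are none.) Their weight exceeds $\nu/4$ with probability at most $4J^ke_{j+1}$.

With probability at least $1-e_j$, therefore, the witnesses that are not bad have weight at least $\nu/4\ge1$. Either one of them is saturated, or at least $r$ of them are marked frequent $k$-itemsets. In both cases $Y$ is not bad.
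\end{proof}

We apply the cascade to the witnesses above $\emptyset$. Writing $x(W)$ for the table of $W$ on all $t$ transactions, define
\begin{equation}\label{eq:kernel}
\phi(W)=\one\{W\text{ is a witness above }\emptyset\}\;\frac{\tilde P(x(W))}{P(x(W))}\;\in\;\{0\}\cup[1,2].
\end{equation}
Its patterns are the witnesses whose table is not negligible.

\floatname{algorithm}{Procedure}
\setcounter{algorithm}{0}
\begin{algorithm}[h]
\caption{NullTail}\label{proc:tail}
\begin{algorithmic}[1]
\REQUIRE Frequencies $f_1,\dots,f_n$, and $t,k,s,q,\epsilon$;
\ENSURE An estimate $\tilde p$ of the tail of $\hat Q_{k,s}$ at $q$;
\STATE Sort the items and form the classes, with $L=\lceil k/\epsilon^2\rceil$;
\STATE $r\gets\min\{\lceil q\rceil,\lceil2/\epsilon^3\rceil\}$; \ $\kappa\gets\min\{1,r/q\}$; \ $\delta\gets\epsilon$;
\FOR{$j\gets k-1$ down to $0$}
\STATE Compute $\tau(a)$ by (\ref{eq:tau}) for all types $a$ of size $j$;
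\ENDFOR
\IF{$\tau(\emptyset)\le t$}
\RETURN $1$;
\ENDIF
\STATE Draw $O(1/\epsilon^2)$ samples by Theorem~\ref{thm:classes}, with kernel (\ref{eq:kernel}) and $\Lambda=6rK_0$;
\RETURN the fraction of samples whose patterns have total $\omega$-weight at least 1;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $k$ there is a constant $g(k)$ such that, for all frequencies, all $t$ and $s$, and all $\epsilon,\delta\in(0,1/2)$, the following can be computed with success probability at least $3/4$.
\begin{enumerate}
\item[(a)] For any $q>0$, a number $\tilde p$ satisfying (\ref{eq:main}), in time (\ref{eq:time}).
\item[(b)] An estimate of $p=\Pr(Q\ge1)$ with error at most $\epsilon p+\delta$, in time
$O(n\log n)+t\,(\epsilon^{-1}\log(nt/\delta))^{g(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to obtain the bounds with $\epsilon$ and $\delta$ multiplied by constants.

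(a) We use Procedure~\ref{proc:tail}. If $\kappa=1$, the events $M\ge r$ and $Q^+\ge q$ coincide. Otherwise $\kappa q=r\ge2/\epsilon^3$, and we apply Chebyshev's inequality with (\ref{eq:marks}). In both cases,
\[
\Pr(Q^+\ge(1+\epsilon)q)-\epsilon\le\Pr(M\ge r)\le\Pr(Q^+\ge(1-\epsilon)q)+\epsilon .
\]
By Lemma~\ref{lem:round}, it is enough to estimate $\Pr(M\ge r)$ within $O(\epsilon)$.

If $\tau(\emptyset)\le t$, Lemma~\ref{lem:saturate}(ii) gives $\Pr(M\ge r)\ge1-e_0$, and the answer 1 is accurate. Otherwise, let $N$ be the total weight of the witnesses above $\emptyset$, so that $\E[N]\le3K_0$.

If some nonempty itemset is saturated, a minimal one is a witness, and $N\ge1$. If none is, then $N=M/r$. Thus $M\ge r$ implies $N\ge1$, and the converse can fail only if some witness is bad. By Lemma~\ref{lem:saturate}(ii),
\begin{equation}\label{eq:close}
0\le\Pr(N\ge1)-\Pr(M\ge r)\le e_1\E[N]\le\epsilon .
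\end{equation}
With probability at least $1-\delta$, no witness has a negligible table, and the witnesses are exactly the patterns of $\phi$. Also $\E[U]\le2r\,\E[N]\le6rK_0$. Theorem~\ref{thm:classes} therefore applies, and the returned fraction is within $O(\epsilon)$ of $\Pr(M\ge r)$ with probability at least $3/4$.

We next supply the oracle. For a query with no new items, it evaluates (\ref{eq:kernel}). Otherwise, given the columns of $T$, each table $x$ that extends $x(T)$ has conditional probability $P(x)/P(x(T))$. The required expectation is thus
\[
\frac1{P(x(T))}\sum_x\tilde P(x),
\]
multiplied by $\kappa$ if the extended set has size $k$. The sum runs over the tables that extend $x(T)$ and satisfy the support conditions for a witness. Fixing $x(T)$ amounts to fixing the supports of all subsets of $T$. Lemma~\ref{lem:tables} therefore evaluates the sum and samples $x$. To obtain the new columns, split the transactions in each cell of $x(T)$ uniformly at random into parts of the sizes given by $x$. Tags are drawn as in Theorem~\ref{thm:sampler}. A call takes time $O(t)$ plus a polynomial in $\log(nt/\delta)$.

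Computing all thresholds takes at most $(t+1)(C+1)^{2k}$ uses of Lemma~\ref{lem:tables}. Sampling takes $(CrK_0/\epsilon)^{O(k^2)}$ operations and oracle calls. Each operation on columns costs $O(t)$. Since $C=O(\epsilon^{-2}\log n)$, the bound (\ref{eq:time}) follows.

(b) Use $r=\kappa=1$ and the given $\delta$. By Lemma~\ref{lem:round}, it suffices to estimate $\Pr(M\ge1)$. The case $\tau(\emptyset)\le t$ is handled as before. In the other case, put $p'=\Pr(U>0)$ and $\tilde\Lambda=\tilde\Lambda_\emptyset(t)=\E[U]$.

If $\tilde\Lambda=0$, then $p'=0$. Otherwise, use the oracle to plant an itemset $W$, choosing its type, columns and tags proportionally to their contribution to $\E[U]$. Leave the other items random, and write $\E^*$ for expectation in this experiment. Then
\[
p'=\E\sum_{W:\ \phi(W)>0}\frac{\phi(W)}U=\tilde\Lambda\,\E^*[1/U].
\]
By Lemma~\ref{lem:saturate}(i), for every planted $W$,
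\[
\E^*[U\mid W]\le2(\E[N]+B_0)\le8K_0 .
\]
Hence $\E^*[1/U]\ge1/(8K_0)$ by Jensen's inequality. Apply Theorem~\ref{thm:classes} with accuracy $\epsilon/K_0$, taking the points of $W$ as the fixed points. Averaging $1/\max\{U,1\}$ over $O(K_0^2/\epsilon^2)$ independent plantings gives $p'$ with relative error $O(\epsilon)$.

Finally, $|p'-\Pr(N\ge1)|\le\delta$, and the difference in (\ref{eq:close}) is at most
\[
e_1(\tilde\Lambda+\delta)\le8K_0e_1p'+\delta\le2\epsilon p'+\delta .
\]
The running time is bounded as in (a).
\end{proof}

Theorem~\ref{thm:main} also holds when the item counts are fixed exactly, that is, when the columns are independent uniform subsets of integer sizes $tf_i$. These columns are still stochastically ordered, and the transactions are still exchangeable. An $(a,\sigma)$-experiment now uses their restrictions to $\sigma$ transactions, and only Lemma~\ref{lem:tables} changes. If $y_i$ is the support of item $i$ in the table, $P(x)$ acquires the factors
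\[
\Pr\big(\mathrm{Bin}(t-\sigma,f_i)=tf_i-y_i\big)\big/\Pr\big(\mathrm{Bin}(t,f_i)=tf_i\big).
\]
Each denominator is at least $1/(t+1)$. Each numerator is a unimodal function of a linear form in $x$, and is rounded in the same way, with the cutoff divided by $(t+1)^k$.

\subsection{Establishing a support threshold}\label{sec:threshold}

Let $s(\alpha)$ be the least support $s$ with $\Pr(\hat Q_{k,s}\ge1)\le\alpha$. Let $u_s(\alpha)$ be the least integer $u$ with $\Pr(\hat Q_{k,s}>u)\le\alpha$. These are the exact critical values for the largest support and for the count.

\begin{theorem}\label{thm:test}
Let $0<\epsilon<\alpha<1/2$. In time of the form (\ref{eq:time}), and with probability at least $1-1/(nt)$, one can compute integers $\tilde s$ and $\tilde u_s$ such that
\[
s(\alpha)\le\tilde s\le s(\alpha-\epsilon),\qquad
u_s(\alpha)\le\tilde u_s\le(1+\epsilon)\,u_s(\alpha-\epsilon).
\]
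\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:main}(a) with accuracy $\epsilon'=\epsilon/20$. Taking medians of $O(\log(nt))$ runs makes all the estimates below correct with the stated probability.

With $q=1/2$, we estimate $\Pr(\hat Q_{k,s}\ge1)$ within $\epsilon'$. This probability is 1 at $s=0$ and 0 at $s=t+1$. Binary search finds an $\tilde s$ whose estimate is at most $\alpha-\epsilon'$, while that of $\tilde s-1$ is larger. This proves the first claim.

Similarly, find an integer $v\ge0$ whose estimate at $q=v+1/2$ is at most $\alpha-\epsilon'$, and such that either $v=0$ or the estimate at $v-1/2$ is larger. Put $\tilde u_s=\lfloor(1+\epsilon')(v+1/2)\rfloor$. By (\ref{eq:main}), $\tilde u_s\ge u_s(\alpha)$ and $u_s(\alpha-\epsilon)\ge(1-\epsilon')(v-1/2)$. If $v\le1/(4\epsilon')$, integrality gives $\tilde u_s=v\le u_s(\alpha-\epsilon)$. Otherwise their ratio is at most
\[
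\frac{(1+\epsilon')(1+2\epsilon')}{(1-\epsilon')(1-2\epsilon')}\le1+\epsilon .\qedhere
\]
\end{proof}

This lets the threshold selection of \cite{KMPPUV} be carried out at arbitrary supports. Fix in advance supports $s_1<\dots<s_\ell$, and levels $\alpha_i$ with sum $\alpha$. Compute $\tilde u_{s_i}$ at level $\alpha_i$. Let $s^*$ be the first $s_i$, if any, with $Q_{k,s_i}\ge\max\{1,\tilde u_{s_i}/\beta\}$.

Suppose that $\D$ can be coupled with $\hat\D$ so that no null itemset has larger support in $\D$ than in $\hat\D$. This holds, for example, if $\D$ arises from $\hat\D$ by arbitrary insertions and the null itemsets are those whose support is unchanged. Assume also that the computations succeed. By the union bound, with probability at least $1-\alpha$, at most $\tilde u_{s_i}$ null $k$-itemsets are frequent at $s_i$, simultaneously for all $i$. On this event, at most a fraction $\beta$ of the itemsets reported at $s^*$ are false discoveries.

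\section{Conclusions}\label{sec:conclusions}

For every fixed $k$, the null distribution of the number of frequent $k$-itemsets can be approximated in nearly linear time, at all supports and for all frequencies. Overlaps between itemsets, which make a single Poisson variable inaccurate, are handled by generating the shared parts first. The number of columns that must be generated is only polylogarithmic in the number of items.

Three problems remain open. The first is to reduce the dependence on $k$ and $\epsilon$ enough to compete with resampling in practice. The second is to remove the factors $1\pm\epsilon$ in (\ref{eq:main}) for large $q$, where we do not resolve fluctuations smaller than $\epsilon q$. The third is to treat the model of \cite{GMMT}, which fixes both item counts and transaction lengths exactly. Its columns are dependent, and our coupling does not apply to it.

\end{document}
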